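\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{itheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LDA}{\mathrm{LDA}}
\newcommand{\NULL}{\textsc{NULL}}
\newcommand{\PLA}{\textsc{PLANTED}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}

\title{Moments Fail to Predict Robust Subspace Recovery\\ up to Exponential Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Vijayaraghavan found an easy instance of robust subspace recovery in $\R^n$ that the low-degree method predicts to be hard. The null distribution is a scale mixture of Gaussians, and the planted distribution has mass $\alpha=1/\mathrm{poly}(n)$ on a line. They showed that the moments of the two can agree up to degree $\Omega(\sqrt{\log n/\log\log n})$.

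We determine the optimal degree for the same problem. For $\alpha=n^{-c}$ it is $\Theta(n^{2c})$ if $c\le 1/2$, and $\exp\big((\sqrt{\pi^3/2}+o(1))\,n^{c-1/2}\big)$ if $c>1/2$. So the low-degree advantage can be exactly zero up to exponential degree, although a noise-tolerant test runs in polynomial time. We also find how the optimal degree depends on the length of the planted points. For unit vectors it is $\Theta(\log^3 n)$.

Finally, we solve the problem with polynomially many statistical queries. This disproves the conjecture of Jia and Vijayaraghavan that their instance is hard in that model.
\end{abstract}

\section{Introduction}

In many high-dimensional inference problems, the best efficient algorithms need much more data or signal than an unrestricted test does. Evidence that such a gap is inherent usually takes the form of a lower bound against a restricted class of tests, most often low-degree polynomials \cite{Hop18,KWB22}. To test $P$ against $Q$ from $m$ independent samples, one considers the low-degree advantage
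\[
\LDA^{(m)}_{\le k}(P,Q)=\sup_{1\le \deg f\le k}\frac{|\E_{P^{\otimes m}}f-\E_{Q^{\otimes m}}f|}{\sqrt{\Var_{Q^{\otimes m}}f}}.
\]
The low-degree heuristic interprets a bounded advantage as saying that noise-tolerant tests need time roughly exponential in $k$. The strongest evidence of this kind is exact moment matching. If $P$ and $Q$ have the same moments up to degree $k$, then the advantage is zero for every $m$.

Hopkins \cite{Hop18} turned the heuristic into a conjecture about symmetric problems with a product null distribution. Holmgren and Wein \cite{HW21} showed that the choice of noise and the symmetry assumption both matter. Buhai, Hsieh, Jain and Kothari \cite{BHJK25} gave a problem with zero advantage at degree $n^{\Omega(1)}$ and a quasi-polynomial time test. Mao \cite{Mao26} then refuted the polynomial time conjecture, with zero advantage at polylogarithmic degree. Chen and Li \cite{CL26} obtained an example at polylogarithmic degree in which the signal lies in the eigenvectors of a matrix. These polynomial and quasi-polynomial time counterexamples are built from error-correcting codes.

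Jia and Vijayaraghavan \cite{JV26} showed that the heuristic also fails on a standard statistical task, \emph{robust subspace recovery} \cite{HM13,BCPV19}. They match moments exactly up to degree of order $\sqrt{\log n/\log\log n}$, which is below the degree $\log n$ usually associated with polynomial time. To reach degree $n^{\Omega(1)}$ they move all planted points to the origin, limit the number of samples, and settle for a bounded advantage.

\medskip
\noindent\textbf{Question:} \emph{What degree do moments need in order to detect a planted subspace in this problem?}

\subsection{Our Result}

We answer this question with matching upper and lower bounds. The testing problem is that of \cite{JV26}. We receive independent samples from one of the following distributions on $\R^n$.
\begin{itemize}
\item \NULL: the law $Q=Q_n$ of $\lambda g$, where $\lambda\sim N(0,1)$ and $g\sim N(0,I_n)$ are independent.
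\item \PLA: a distribution $P$ with $P(S)\ge\alpha$ for an unknown subspace $S$ of dimension $d$.
\end{itemize}
We call the samples in $S$ \emph{inliers} and the other samples \emph{outliers}.

\begin{theorem}[Moment Matching up to Exponential Degree]\label{thm:intro}
Fix $d\ge0$ and $c>0$, and let $\alpha=n^{-c}$. Let $k^*$ be the largest degree up to which some \PLA{} distribution has the same moments as $Q$.
\begin{enumerate}
\item As $n\to\infty$,
\[
k^*=\begin{cases}\Theta(n^{2c}), & c\le 1/2,\\[2pt]
\exp\Big(\big(\sqrt{\pi^3/2}+o(1)\big)\,n^{c-1/2}\Big), & c>1/2.\end{cases}
\]
\item These rates are attained with inliers drawn from a nondegenerate Gaussian on $S$ and outliers drawn from a density of full support on $\R^n$.
\item A polynomial time test distinguishes every \PLA{} distribution from $Q$ with probability $1-o(1)$. It tolerates rerandomization of any fixed fraction $p<1$ of the samples, together with adversarial perturbations of relative size $1/20$.
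\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} gives explicit bounds for every $\alpha$ and every $d\le n-9$. In the setting above, these bounds are within a factor $1.25+o(1)$ of each other if $d=0$ or $c<3/2$. For example, for a line of mass $1/n$ the matching degree rises from order $\sqrt{\log n/\log\log n}$ to the optimal
\[
k^*=\Theta\Big(n\,e^{\sqrt{\pi^3n/2}}\Big).
\]

The inliers in Theorem~\ref{thm:intro} may be very short, as may those of \cite{JV26}. Our second result lets us prescribe them, and determines the price of making them longer.

\begin{itheorem}[Prescribed Inliers]\label{thm:intro2}
Fix $d\ge1$ and $c>0$, and let $\alpha=n^{-c}\le\rho\le1$. If the inliers must have length $\rho$, the optimal matching degree is
\[
n\sinh^2\Big(\Theta\Big(\frac{\log^{3/2}(e\rho/\alpha)}{\rho\sqrt n}\Big)\Big).
\]
This is attained for every inlier distribution on that sphere, with outliers whose density relative to $Q$ lies in $[0.99,1.01]$.
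\end{itheorem}

The formal version is Theorem~\ref{thm:inliers}. If the inliers are $\pm v$ for a unit vector $v$, the degree is $\Theta(\log^3n)$, which is still superlogarithmic. We can also require $\|X\|$ to have exactly the same law under $P$ and $Q$, so that the lengths of the samples carry no information. The degree is then $\exp(\Theta(n^{c-1}\log^{3/2}n))$ for every $c\ge1$ (Corollary~\ref{cor:length}).

\paragraph{The point mass instance.}
The second theorem of \cite{JV26} concerns $(1-\alpha)Q+\alpha\delta_0$ with $\alpha=n^{-c}$ and $m=n^c\log n$, and bounds the advantage for $k=O(n^c/\log n)$. Theorem~\ref{thm:lda} gives the exact range. For $c\le1/2$, the advantage is bounded if and only if $k=O(n^{2c}/\log^2n)$. For $c>1/2$, it is bounded if and only if $\log k=O(n^{c-1/2}/\log n)$.

\paragraph{Algorithms and statistical queries.}
Noise-tolerant polynomial time tests for constant $d$ were already given in \cite{JV26}. That paper conjectures that its instance is hard for statistical query (SQ) algorithms. We use a variant of its test that looks only at pairs of samples, and show that this variant has an efficient SQ implementation (Theorem~\ref{thm:sq}). The conjecture is therefore false whenever $d=O(\log n)$ and $\alpha=1/\mathrm{poly}(n)$, even with relative perturbations.

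\paragraph{Comparison to other counterexamples.}
The coordinates of $Q$ are dependent, so neither \cite{JV26} nor this paper addresses the formal conjecture refuted in \cite{Mao26}. On the other hand, for $c>1/2$ our degree exceeds every polynomial in the input size. A suitable heavy-tailed null could share all of its moments with other distributions \cite{Akh65}. This does not happen here, since $Q$ has a finite exponential moment and is determined by its moments. As in \cite{JV26}, our outlier distributions are obtained nonconstructively.

\paragraph{Comparison to weighted polynomial approximation.}
The largest atom compatible with given moments is classically described by the Christoffel function \cite{Akh65}. Christoffel functions have also been used recently for degree barriers in robust learning \cite{Li26}. For the weight $e^{-|x|}$, Freud, Giroux and Rahman \cite{FGR78} found that the Christoffel function decays only logarithmically in the degree, and Nevai and Totik \cite{NT87} proved the corresponding Nikolskii inequalities. See \cite{Lub07} for a survey. We take from this literature the idea of comparing an exponential tail with a Meixner--Pollaczek weight, which is also central to the work of Bizeul and Klartag \cite{BK25}. Our weight changes with $n$ and passes from Gaussian to exponential decay. We need estimates that are uniform through this transition, and a multivariate version away from the origin.

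\subsection{Technical Overview}

\paragraph{The Moment Matching Construction.}
By convex duality, mass $\alpha$ can be placed near the origin if $\alpha f(0)<\E_Qf$ for every nonzero polynomial $f\ge0$ of degree at most $k$. Averaging over spheres reduces this to a question about the signed length $R=\lambda\|g\|$.

One could instead average over all of $g$ and keep only $\lambda$, as in the advantage bound of \cite{JV26}. Gauss--Hermite quadrature for $\lambda$ then gives degree $\Theta(\alpha^{-2})$, but no more. The gain beyond this comes from the fact that a polynomial sees only the product $\lambda\|g\|$. This product has Gaussian tails up to $|R|\approx n$ and exponential tails afterwards. We place its density between two Meixner--Pollaczek weights with the same exponential rate. It follows that the largest possible atom has order
\[
\frac1{\sqrt n\,\arsinh\sqrt{k/n}}.
\]
This is of order $k^{-1/2}$ for $k\le n$, and then decreases only logarithmically.

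\paragraph{Moving the Inliers Away from the Origin.}
To plant a given point $y$, we bound $|f(y)|$ by $\E_Q|f|$. Put $K=\sqrt n\arsinh\sqrt{k/n}$. An explicit Fourier kernel recovers $f(0)$ from the scales $|\lambda|\ge t$ alone, at a cost $Ke^{O(1+tK)}$. At those scales, a shift by $y$ can be absorbed at a cost $e^{O(1+\|y\|^2/t^2)}$. The best $t$ gives a total exponent of order $1+(\|y\|K)^{2/3}$. An explicit nonnegative polynomial shows that this exponent is optimal.

\paragraph{The Algorithms.}
Independent null samples point in nearly orthogonal directions, while some pairs of inliers point in nearly the same direction. A Gaussian kernel on pairs of directions detects the difference. Its mean can be estimated by queries about single samples, using the random Fourier features of Rahimi and Recht \cite{RR07}.

\section{Preliminaries}

We say that $P$ \emph{matches $Q$ to degree $k$} if $\E_Pf=\E_Qf$ for all polynomials $f$ of degree at most $k$. A monomial in several samples factors over the samples, so this implies $\LDA^{(m)}_{\le k}(P,Q)=0$ for all $m$. Mixing $P$ with $Q$ preserves the property. Logarithms are natural, $\Pi_S$ is the orthogonal projection onto $S$, and $\widehat h(\xi)=\int h(x)e^{i\xi x}dx$.

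\subsection{The Length of a Null Sample}

Let $\chi_N$ be the length of a standard Gaussian vector in $\R^N$, independent of $\lambda$, and put $R_N=\lambda\chi_N$. Then $Q_N$ is the law of $R_Nu$ for an independent uniform unit vector $u$. For $N\ge4$, let $w_N$ be the density of $R_N$ and let $W_N=w_N/w_N(0)$. Since $w_N(0)=(2\pi)^{-1/2}\E\chi_N^{-1}$ and $\E\chi_N^{-2}=1/(N-2)$, Jensen's inequality gives
\begin{equation}\label{eq:w0}
(2\pi N)^{-1/2}\le w_N(0)\le N^{-1/2}.
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa_N=\frac{\pi^2}2w_N(0)=\frac{\pi^{3/2}\,\Gamma(\frac{N-1}2)}{4\,\Gamma(\frac N2)}=\sqrt{\frac{\pi^3}{8N}}\,\big(1+O(1/N)\big).
\end{equation}
We describe tails using the functions
\[
\Psi_s(x)=\frac2\pi\int_0^{|x|}\arctan\frac{z}{\pi s}\,dz\qquad(s>0).
\]

\begin{lemma}\label{lem:length}
Let $N\ge4$ and $x>0$. Then
\begin{enumerate}
\item[(a)] $\Psi_{(N-1)/4}(x)\le-\log W_N(x)\le\Psi_{2(N-3)/\pi^2}(x)$;
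\item[(b)] $0\le-(\log W_N)'(x)\le x/(N-3)$;
\item[(c)] $\E[\chi_N^2\mid R_N=\pm x]\le N+x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $a$ let $I_a=\int_0^\infty z^ae^{-z^2/2-x^2/(2z^2)}dz$. The joint density of $(\chi_N,R_N)$ at $(z,x)$ is proportional to the integrand of $I_{N-2}$. Hence $\theta:=-(\log W_N)'(x)=xI_{N-4}/I_{N-2}$.

Integration by parts gives $I_{a+2}=(a+1)I_a+x^2I_{a-2}$. By Cauchy--Schwarz, $I_{a+2}/I_a$ does not decrease when $a$ is increased by $2$. Therefore
\[
\frac x\theta=N-3+x^2\frac{I_{N-6}}{I_{N-4}}\ge N-3+x\theta,
\qquad
\frac x\theta\le\frac{I_N}{I_{N-2}}=N-1+x\theta.
\]
So $0<\theta<1$, and
\[
\frac x{N-1}\le\frac\theta{1-\theta^2}\le\frac x{N-3}.
\]
(Such bounds on ratios of Bessel functions are well known; see \cite{Seg11}.) This proves (b). It also proves (c), whose left side is $I_N/I_{N-2}$.

The expansion $\tan\frac{\pi\theta}2=\frac4\pi\sum_{j=1,3,5,\dots}\frac{\theta}{j^2-\theta^2}$ gives the Becker--Stark inequalities \cite{BS78}
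\[
\frac4\pi\cdot\frac\theta{1-\theta^2}\le\tan\frac{\pi\theta}2\le\frac\pi2\cdot\frac\theta{1-\theta^2}.
\]
For the first, keep only $j=1$. For the second, use $j^2-\theta^2\ge j^2(1-\theta^2)$. Thus $\frac2\pi\arctan\frac{4x}{\pi(N-1)}\le\theta\le\frac2\pi\arctan\frac{\pi x}{2(N-3)}$, and integrating gives (a).
\end{proof}

\subsection{Meixner--Pollaczek Kernels}

For $s>1$, the Meixner--Pollaczek weight is $M_s(x)=|\Gamma(s+ix/\pi)|^2/\Gamma(s)^2$. We use the product formula for $\Gamma$ and Ramanujan's integral \cite{Ram15}:
\begin{equation}\label{eq:classical}
M_s(x)=\prod_{j\ge0}\Big(1+\frac{x^2}{\pi^2(s+j)^2}\Big)^{-1},
\qquad
\widehat{M_s}(\xi)=\widehat{M_s}(0)\sech^{2s}\frac{\pi\xi}2.
\end{equation}
For $x>0$ the product gives $-(\log M_s)'(x)=\sum_{j\ge0}2x/(x^2+\pi^2(s+j)^2)$. Comparing this sum with integrals, we get
\begin{equation}\label{eq:Ms}
\Psi_s\le-\log M_s\le\Psi_{s-1}.
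\end{equation}

For an integer $J\ge0$, define the even analytic function
\[
F_{s,J}(z)=\sech^{2s}z\,\sum_{j=0}^J\binom{s+j-1}{j}\tanh^{2j}z,\qquad|\operatorname{Im}z|<\pi/2.
\]
Let $Z_{s,J}\ge0$ be a random variable with $\tanh^2Z_{s,J}\sim\mathrm{Beta}(J+1,s)$.

\begin{lemma}\label{lem:cutoff}
The function $F=F_{s,J}$ and the variable $Z=Z_{s,J}$ satisfy:
\begin{enumerate}
\item[(a)] $F(z)=1+O(z^{2J+2})$ as $z\to0$, and $F(\xi)=\Pr[Z>|\xi|]$ for real $\xi$;
\item[(b)] $|F(\xi+i\eta)|\le(\cos2\eta)^{-s}F(\xi)$ for real $\xi$ and $|\eta|<\pi/4$;
\item[(c)] $\arsinh\sqrt{(J+1/2)/s}\le\E Z\le\arsinh\sqrt{(J+1)/(s-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T(q)=(1-q)^s\sum_{j\le J}\binom{s+j-1}jq^j$, so that $F(\xi)=T(\tanh^2\xi)$. We have $T(0)=1$ and $T(1)=0$, and $T'(q)$ telescopes to a negative multiple of $q^J(1-q)^{s-1}$. So $T$ is the tail function of $\mathrm{Beta}(J+1,s)$, which gives (a).

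Let $z=\xi+i\eta$. Then $|\sinh z|^2=\sinh^2\xi+\sin^2\eta$ and $|\cosh z|^2=\cosh^2\xi-\sin^2\eta$. Hence $q=|\tanh z|^2$ satisfies $q\ge\tanh^2\xi$ and $1-q=\cos(2\eta)|\sech z|^2>0$. The triangle inequality gives $|F(z)|\le(\cos2\eta)^{-s}T(q)$. Since $T$ is decreasing, (b) follows.

For (c), $\sinh^2Z$ is a ratio of independent Gamma variables with shapes $J+1$ and $s$. Its mean is $(J+1)/(s-1)$. The mean of its logarithm is $\psi(J+1)-\psi(s)\ge\log\frac{J+1/2}s$, where the digamma function $\psi$ satisfies $\log(x-\frac12)\le\psi(x)\le\log x$. Apply Jensen's inequality to the concave function $\arsinh\sqrt x$ and to the increasing convex function $\arsinh e^{x/2}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
There is an even polynomial $p=p_{s,J}$ of degree at most $2J$ such that $\int qpM_s=q(0)$ for every polynomial $q$ of degree at most $2J+1$. Moreover,
\[
p(0)=\frac{2}{\pi^2}\E Z_{s,J},\qquad |p(x)|M_s(x)\le\min\Big\{p(0),\frac1{\pi|x|}\Big\}.
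\]
\end{lemma}

\begin{proof}
We have $(\sech^{2s}\tanh^j)'=\sech^{2s}\cdot\,(j\tanh^{j-1}-(2s+j)\tanh^{j+1})$. So the derivative of order $2j$ of $\sech^{2s}$ is $\sech^{2s}$ times a polynomial of degree exactly $j$ in $\tanh^2$. Thus $F=F_{s,J}$ is a linear combination of these derivatives with $j\le J$. By \eqref{eq:classical}, $F(\pi\xi/2)$ is the Fourier transform of $pM_s$ for an even polynomial $p$ of degree at most $2J$.

The expansion of $F$ at zero shows that $pM_s$ has integral $1$ and vanishing moments of orders $1,\dots,2J+1$. Fourier inversion gives
\[
|p(x)|M_s(x)\le\frac1{2\pi}\int F(\pi\xi/2)\,d\xi=\frac2{\pi^2}\E Z_{s,J}=p(0).
\]
Since $F$ has total variation $2$ on $\R$, one integration by parts gives the bound $1/(\pi|x|)$.
\end{proof}

\section{Optimal Moment Matching Instance}

In this section we prove the formal version of the first two parts of Theorem~\ref{thm:intro}.

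\begin{theorem}\label{thm:main}
Let $S\subset\R^n$ be a subspace of dimension $d$, with $N=n-d\ge9$. Let $\alpha\in(0,1)$ and $k\ge1$.
\begin{enumerate}
\item[(a)] Suppose that
\[
k\le0.8\,(n-8)\sinh^2(\kappa_n/\alpha)-4.
\]
Then there are $\sigma>0$ and an absolutely continuous distribution $\nu$ of full support such that $\alpha N(0,\sigma^2\Pi_S)+(1-\alpha)\nu$ matches $Q$ to degree $k$.
\item[(b)] If any distribution $P$ with $P(S)\ge\alpha$ matches $Q$ to degree $k$, then
\[
k\le(N+3)\sinh^2(\kappa_N/\alpha)+1.
\]
\end{enumerate}
\end{theorem}

The rates in Theorem~\ref{thm:intro} follow by substituting \eqref{eq:kappa} and $\alpha=n^{-c}$. The proof uses the Christoffel function at the origin,
\[
\Lambda_N(k)=\min\big\{\E\,q(R_N)^2:\ \deg q\le k/2,\ q(0)=1\big\},
\]
and two lemmas that are proved in Section~\ref{sec:christoffel}.

\begin{lemma}\label{lem:variational}
Every polynomial $f\ge0$ on $\R^N$ of degree at most $k$ satisfies $\E_{Q_N}f\ge\Lambda_N(k)f(0)$. Equality holds for some $f$ that is the square of a polynomial and has $f(0)=1$.
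\end{lemma}

\begin{lemma}\label{lem:christoffel}
For $N\ge9$ and $k\ge1$,
\[
\arsinh\sqrt{\frac{k-1}{N+3}}\le\frac{\kappa_N}{\Lambda_N(k)}<\arsinh\sqrt{\frac{k+4}{0.8(N-8)}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Lemma~\ref{lem:christoffel} gives $\alpha<\Lambda_n(k)$. Let $\mathcal P_k$ be the space of polynomials on $\R^n$ of degree at most $k$. The set of nonnegative $f\in\mathcal P_k$ with $\E_Qf=1$ is compact, because $\E_Q|f|$ is a norm. On this set $\alpha f(0)\le\alpha/\Lambda_n(k)<1$ by Lemma~\ref{lem:variational}. So for small enough $\sigma,\delta>0$ and $\mu=N(0,\sigma^2\Pi_S)$, the functional
\[
\mathcal L(f)=(1-\delta)\E_Qf-\alpha\E_\mu f
\]
is strictly positive on all nonzero nonnegative $f\in\mathcal P_k$.

We claim that $\mathcal L(f)=\int f\phi\,dx$ on $\mathcal P_k$ for some bounded, compactly supported $\phi\ge0$. Functionals of this form make up a convex cone in a finite-dimensional space. If $\mathcal L$ were outside it, separation would give a nonzero $f\in\mathcal P_k$ with $\mathcal L(f)\le\int f\phi\,dx$ for all such $\phi$. Scaling $\phi$ shows that $f\ge0$, and taking $\phi=0$ gives $\mathcal L(f)\le0$. This is a contradiction.

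The positive measure $\alpha\mu+\delta Q+\phi\,dx$ now agrees with $Q$ on $\mathcal P_k$. In particular it has mass one. Take $\nu=(\delta Q+\phi\,dx)/(1-\alpha)$.

(b) The projection of $Q$ onto $S^\perp\cong\R^N$ is $Q_N$. Let $f$ be the extremal polynomial of Lemma~\ref{lem:variational}, composed with this projection. Then $f\ge0$ everywhere and $f=1$ on $S$. Hence $\alpha\le\E_Pf=\E_Qf=\Lambda_N(k)$, and Lemma~\ref{lem:christoffel} gives the bound on $k$.
\end{proof}

\subsection{Christoffel Function Bounds}\label{sec:christoffel}

\begin{proof}[Proof of Lemma~\ref{lem:variational}]
The spherical average $r\mapsto\E_uf(ru)$ is a nonnegative polynomial on $\R$. So it equals $\sum_iq_i^2$ with $\deg q_i\le k/2$, and
\[
\E_{Q_N}f=\sum_i\E\,q_i(R_N)^2\ge\Lambda_N(k)\sum_iq_i(0)^2=\Lambda_N(k)f(0).
\]
Since $R_N$ is symmetric, deleting the odd part of $q$ does not increase $\E\,q(R_N)^2$. So the minimizer $q$ may be taken even. Then $q(\|x\|)$ is a polynomial, and its square gives equality.
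\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:christoffel}]
Let $J=\lfloor k/4\rfloor$, so that $\lfloor k/2\rfloor\in\{2J,2J+1\}$, and let $p=p_{s,J}$. If $\deg q\le k/2$ and $q(0)=1$, then Lemma~\ref{lem:kernel} and Cauchy--Schwarz give
\[
1=\Big(\int qpM_s\Big)^2\le\int p^2M_s\int q^2M_s=p(0)\int q^2M_s.
\]
Equality holds for $q=p/p(0)$. So the minimum of $\int q^2M_s$ is $\pi^2/(2\E Z_{s,J})$.

Put $s_-=2(N-3)/\pi^2>1$ and $s_+=(N+3)/4$. Lemma~\ref{lem:length}(a) and \eqref{eq:Ms} give $M_{s_-}\le W_N\le M_{s_+}$. Since $\E\,q(R_N)^2=w_N(0)\int q^2W_N$, we conclude that
\[
\E Z_{s_+,J}\le\kappa_N/\Lambda_N(k)\le\E Z_{s_-,J}.
\]
Now apply Lemma~\ref{lem:cutoff}(c), using $4J+2\ge k-1$, $4J+4\le k+4$ and $4(s_--1)>0.8(N-8)$.
\end{proof}

\section{Extending Moment Matching to Prescribed Inliers}

We now fix the inlier distribution in advance and keep the outliers close to $Q$.

\begin{theorem}[Prescribed Inliers]\label{thm:inliers}
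There are absolute constants $c_0,\alpha_0>0$ with the following property. Let $e^{-\sqrt n}\le\alpha\le\alpha_0$ and $\alpha\le\rho\le1$, and put
\[
H=\log(e\rho/\alpha),\qquad K_*=H^{3/2}/\rho.
\]
\begin{enumerate}
\item[(a)] Let $k\le n\sinh^2(c_0K_*/\sqrt n)$, and let $\mu$ be any distribution on $\{\|x\|\le\rho\}$. Then there is a distribution $\nu$ with $|d\nu/dQ-1|\le0.01$ such that $\alpha\mu+(1-\alpha)\nu$ matches $Q$ to degree $k$.
\item[(b)] Let $S$ have dimension $d$ with $1\le d\le n/4$, and let $k\ge n\sinh^2(100\sqrt d\,K_*/\sqrt n)$. Then every distribution that matches $Q$ to degree $k$ gives mass less than $\alpha$ to $\{x\in S:\|x\|\ge\rho\}$.
\end{enumerate}
\end{theorem}

The hypotheses imply $1\le H\le1+\sqrt n$ and $n\ge\log^2(1/\alpha_0)$. So we may assume that $n$ exceeds any given constant. Part (a) follows by a standard duality argument from the next inequality, which we prove in Section~\ref{sec:pointwise}. Part (b) is proved in Section~\ref{sec:converse}.

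\begin{lemma}\label{lem:pointwise}
Let $K>0$ and $1\le L\le\min\{K^2,n\}/200$. Let $f$ be a polynomial on $\R^n$ of degree at most $k\le n\sinh^2(K/\sqrt n)$. Then
\[
|f(y)|\le Ke^{24L}\,\E_Q|f|\qquad\text{whenever }\|y\|\le L^{3/2}/K.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:inliers}(a)]
Set $K=c_0K_*$, $L=\max\{1,H/48\}$ and $A=Ke^{24L}$. Then $\alpha A\le c_0H^{3/2}e^{25-H/2}$. Choose $c_0\le48^{-3/2}$ so that this is at most $10^{-3}$ for all $H\ge1$. This choice also gives $\rho\le L^{3/2}/K$.

The ratio $H/\rho$ is decreasing in $\rho\in[\alpha,1]$. Since $L\le H$, we get $K^2/L\ge c_0^2(H/\rho)^2\ge c_0^2\log^2(e/\alpha)$. For small $\alpha_0$ this is at least $200$, and also $L\le1+\sqrt n\le n/200$. Lemma~\ref{lem:pointwise} therefore gives
\begin{equation}\label{eq:ball}
\sup_{\|y\|\le\rho}|f(y)|\le A\,\E_Q|f|\quad\text{for all }f\in\mathcal P_k,\qquad\text{with }\alpha A\le10^{-3}.
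\end{equation}
So the functional $f\mapsto\frac\alpha{1-\alpha}(\E_\mu f-\E_Qf)$ on $\mathcal P_k\subset L^1(Q)$ has norm at most $\alpha(A+1)/(1-\alpha)\le0.01$. By Hahn--Banach it equals $f\mapsto\E_Q[\phi f]$ for some $\phi$ with $|\phi|\le0.01$. Taking $f=1$ shows that $\E_Q\phi=0$. Hence $\nu=(1-\phi)Q$ is a distribution, and it gives the required moments.
\end{proof}

\subsection{Pointwise Bounds for Polynomials}\label{sec:pointwise}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
Note that $n,K^2\ge200$. Put
\[
\tau=\frac K{\sqrt n},\qquad t=\frac LK,\qquad b_0=2t\sqrt n=\frac{2L}\tau,\qquad s=\frac{4(n-3)}{\pi^2},\qquad J=\Big\lfloor\frac k2\Big\rfloor.
\]
Write $F=F_{s,J}$ and $Z=Z_{s,J}$. We have $s\ge n/3$, $J+1\le n\sinh^2\tau$, and $t^2\le L/200\le n/4$.

\paragraph{Step 1: an exponential moment.}
Let $a=\lfloor s/2\rfloor\ge n/8$. The Beta integral gives
\[
\E\cosh^{2a}Z=\prod_{i=1}^a\Big(1+\frac{J+1}{s-i}\Big)\le(1+6\sinh^2\tau)^a\le\cosh^{2a}(3\tau).
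\]
By convexity, $\log\cosh Z\ge\log\cosh(3\tau)+(Z-3\tau)\tanh(3\tau)$. So $\E e^{\gamma(Z-3\tau)}\le1$ for $\gamma=\gamma_0:=2a\tanh(3\tau)$. By Jensen's inequality, the same holds for all $\gamma\in[0,\gamma_0]$.

Since $x\tanh x\ge\frac12\min\{x^2,1\}$, we have $3\tau\gamma_0\ge\frac18\min\{K^2,n\}\ge25L$. We may therefore take $\gamma=17L/(3\tau)$. For $0\le b\le2b_0$ we have $4b/\pi\le16L/(3\tau)<\gamma$. Using also $Z\le3\tau e^{LZ/(3\tau)}$, we obtain
\begin{equation}\label{eq:expmoment}
\E\big[Ze^{4bZ/\pi}\big]\le3\tau\,\E e^{\gamma Z}\le3\tau e^{17L}.
\end{equation}

\paragraph{Step 2: a kernel dominated by $W_n$.}
For $b\in[b_0,2b_0]$ define
\[
G_b(\xi)=F(\pi\xi/4)\cosh(b\xi),\qquad h_b(x)=\frac1{2\pi}\int G_b(\xi)e^{-i\xi x}d\xi.
\]
By Lemma~\ref{lem:cutoff}(a) and Step 1, $G_b$ decays exponentially on $\R$, and \eqref{eq:expmoment} gives
\[
\frac1{2\pi}\int G_b=\frac1\pi\,\E\int_0^{4Z/\pi}\cosh(b\xi)\,d\xi\le\frac4{\pi^2}\E\big[Ze^{4bZ/\pi}\big]\le2\tau e^{17L}.
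\]
For $0\le\eta<1$, Lemma~\ref{lem:cutoff}(b) gives $|G_b(\xi\pm i\eta)|\le\cos(\pi\eta/2)^{-s}G_b(\xi)$. Shifting the contour, we get
\[
|h_b(x)|\le2\tau e^{17L}\,e^{-\eta|x|}\cos(\pi\eta/2)^{-s}.
\]
Choose $\eta=\frac2\pi\arctan\frac{2|x|}{\pi s}$. Then $\eta|x|+s\log\cos(\pi\eta/2)=\Psi_{s/2}(x)$, since both sides vanish at $0$ and have derivative $\eta$ in $|x|$. By Lemma~\ref{lem:length}(a) and our choice of $s$,
\begin{equation}\label{eq:hb}
|h_b(x)|\le2\tau e^{17L}\,W_n(x).
\end{equation}
Near zero, $\widehat{h_b}(\xi)=G_b(\xi)=\cosh(b\xi)+O(\xi^{2J+2})$. So $\int x^{2j}h_b=(-b^2)^j$ for $j\le J$. Consequently, every even polynomial $q$ of degree at most $k$ satisfies
\begin{equation}\label{eq:reproduce}
q(0)=\int q\big(\sqrt{x^2+b^2}\big)\,h_b(x)\,dx.
\end{equation}

\paragraph{Step 3: removing the small scales.}
Lemma~\ref{lem:length}(b) gives $W_n(x)\le e^{b^2/(2(n-3))}W_n(\sqrt{x^2+b^2})$, and the exponent is at most $9t^2\le L$. Insert \eqref{eq:hb} into \eqref{eq:reproduce} and substitute $r=\pm\sqrt{x^2+b^2}$:
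\[
|q(0)|\le2\tau e^{18L}\int|q(r)|\,W_n(r)\,\frac{|r|\,\one\{|r|>b\}}{\sqrt{r^2-b^2}}\,dr.
\]
Now average over $b\in[b_0,2b_0]$. The average of the last factor is zero if $|r|\le b_0$. It is at most $\pi|r|/(2b_0)\le2\pi$ if $|r|\le4b_0$, and at most $2/\sqrt3$ otherwise. Hence
\[
|q(0)|\le4\pi\tau e^{18L}\int_{|r|\ge b_0}|q|\,W_n.
\]
For $|r|\ge b_0$, Lemma~\ref{lem:length}(c) and Markov's inequality give
\[
\Pr\big[|\lambda|<t\mid R_n=r\big]=\Pr\big[\chi_n^2>r^2/t^2\mid R_n=r\big]\le\frac{t^2(n+|r|)}{r^2}\le\frac14+\frac t{2\sqrt n}\le\frac12.
\]
Together with \eqref{eq:w0} and $8\pi\sqrt{2\pi}<64$, this yields
\begin{equation}\label{eq:hole}
|q(0)|\le64Ke^{18L}\,\E\big[|q(R_n)|\,\one\{|\lambda|\ge t\}\big].
\end{equation}

\paragraph{Step 4: moving to $y$.}
Write $y=\|y\|v$ with $\|v\|=1$, and let $U=I-\frac12vv^\top$. Apply \eqref{eq:hole} to the even polynomial $q(r)=\E_uf(y+rUu)$, where $u$ is a uniform unit vector. This gives
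\[
|f(y)|\le64Ke^{18L}\,\E\big[|f(y+\lambda Ug)|\,\one\{|\lambda|\ge t\}\big].
\]
Fix $\lambda$ with $|\lambda|\ge t$. At a point whose $v$-coordinate is $z$, the density of $y+\lambda Ug$ relative to that of $\lambda g$ equals
\[
2\exp\Big(\frac{z^2-4(z-\|y\|)^2}{2\lambda^2}\Big)\le2\exp\Big(\frac{2\|y\|^2}{3t^2}\Big)\le2e^L.
\]
Therefore $|f(y)|\le128Ke^{19L}\,\E_Q|f|\le Ke^{24L}\,\E_Q|f|$.
\end{proof}

\subsection{A Polynomial that Detects Long Inliers}\label{sec:converse}

\begin{proof}[Proof of Theorem~\ref{thm:inliers}(b)]
Put $K=100\sqrt d\,K_*$, $\ell=\lceil H\rceil$, $D=2\ell+2$ and $N=n-d-2\ell$. Then $\ell\le2H$ and $k\ge K^2\ge6D$. Since $n$ is large, we also have $N\ge n/2$ and $n\ge12D$. Choose
\[
s=1+\frac{N-1}{4D},\qquad J=\Big\lfloor\frac{k-2\ell}{2D}\Big\rfloor,\qquad q(r)=\Big(\frac{p_{s,J}(r/D)}{p_{s,J}(0)}\Big)^D.
\]
The polynomial $q$ is even and nonnegative, has degree at most $k-2\ell$, and satisfies $q(0)=1$. So
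\[
f(x)=\big(\|\Pi_Sx\|/\rho\big)^{2\ell}\,q\big(\|\Pi_{S^\perp}x\|\big)
\]
is a nonnegative polynomial of degree at most $k$, and $f\ge1$ on $\{x\in S:\|x\|\ge\rho\}$. It suffices to prove that $\E_Qf<\alpha$.

We have $J+\frac12\ge k/(3D)$ and $s\le n/(3D)$, so Lemma~\ref{lem:cutoff}(c) gives $\E Z_{s,J}\ge K/\sqrt n$. By Lemma~\ref{lem:kernel},
\[
r_0:=\frac D{\pi\,p_{s,J}(0)}\le\frac{\pi D\sqrt n}{2K}\le\frac{9\ell\sqrt N}K.
\]
By \eqref{eq:Ms} and Lemma~\ref{lem:length}(a),
\[
M_s(r/D)^D\ge e^{-D\Psi_{s-1}(r/D)}=e^{-\Psi_{(N-1)/4}(r)}\ge W_N(r).
\]
Lemma~\ref{lem:kernel} now gives $q(r)W_N(r)\le\min\{1,r_0/|r|\}^D$. Hence $\int r^{2\ell}qW_N\le4r_0^{2\ell+1}$.

Weighting the law of $\chi_{n-d}$ by $\chi_{n-d}^{-2\ell}$ and normalizing gives the law of $\chi_N$. Also $\E\chi_d^{2\ell}\le(d+2\ell)^\ell\le(3d\ell)^\ell$ and $\E\chi_{n-d}^{-2\ell}\le N^{-\ell}$. Writing $\lambda=R_{n-d}/\chi_{n-d}$ and using \eqref{eq:w0}, we find
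\begin{align*}
\E_Qf&=\rho^{-2\ell}\;\E\chi_d^{2\ell}\;\E\chi_{n-d}^{-2\ell}\;\E\big[R_N^{2\ell}q(R_N)\big]\\
&\le4\Big(\frac{3d\ell}{\rho^2}\Big)^\ell\Big(\frac{9\ell}K\Big)^{2\ell+1}
=\frac{36\ell}K\Big(\frac{243\,d\,\ell^3}{\rho^2K^2}\Big)^\ell.
\end{align*}
Here $36\ell/K\le\rho$, and the last ratio is at most $243\cdot8/10^4<1/e$. Therefore $\E_Qf\le\rho e^{-H}=\alpha/e$.
\end{proof}

\subsection{Matching the Distribution of Lengths}

\begin{coro}\label{cor:length}
Fix $d\ge1$ and $c>1/2$, and let $\alpha=n^{-c}$. Among \PLA{} distributions under which $\|X\|$ has the same law as under $Q$, the largest matching degree is $n\sinh^2\big(\Theta(n^{c-1}\log^{3/2}n)\big)$ as $n\to\infty$.
\end{coro}

\begin{proof}
Let $B=\{\|x\|\le\rho\}$ be the ball with $Q(B)=\alpha$. By \eqref{eq:w0} and Lemma~\ref{lem:length}(b), we have $\frac1{4\sqrt n}\le w_n\le\frac1{\sqrt n}$ on $[-1,1]$. So $\alpha\sqrt n/2\le\rho\le2\alpha\sqrt n$, and $K_*/\sqrt n=\Theta(n^{c-1}\log^{3/2}n)$. Take $k$ as in Theorem~\ref{thm:inliers}(a).

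Let $Q_B$ be $Q$ conditioned on $B$. Let $\mu$ be the law of $\|X\|u$, where $X\sim Q_B$ and $u$ is an independent uniform unit vector in $S$. For $f\in\mathcal P_k$, inequality \eqref{eq:ball} gives
\[
\sup_B|f|\le\alpha A\sup_B|f|+A\,\E_Q\big[|f|\one_{B^c}\big],
\qquad\text{so}\qquad\sup_B|f|\le2A\,\E_Q\big[|f|\one_{B^c}\big].
\]
By Hahn--Banach there is a function $\phi$, vanishing on $B$, with $|\phi|\le4\alpha A$ and
\[
\E_Q[\phi f]=\alpha(\E_\mu f-\E_{Q_B}f)\qquad(f\in\mathcal P_k).
\]
Let a bar denote averaging over the orthogonal group. The measures $\mu$ and $Q_B$ agree on radial functions, so $\E_Q[\bar\phi f]=\E_Q[\phi\bar f]=0$ for $f\in\mathcal P_k$. Hence the positive measure
\[
P=\alpha\mu+(1-\phi+\bar\phi)\,\one_{B^c}\,Q
\]
matches $Q$ to degree $k$. It also agrees with $Q$ on all bounded radial functions, because $\phi-\bar\phi$ has mean zero on every sphere.

Conversely, suppose that $P(S)\ge\alpha$ and that $\|X\|$ has its null law under $P$. The ball of radius $\alpha\sqrt n/4$ then has mass at most $\alpha/2$. Apply Theorem~\ref{thm:inliers}(b) with mass $\alpha/2$ and this radius.
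\end{proof}

\section{Sharp LDA Bounds for the Point Mass Instance}

The Christoffel function also determines when the advantage of $P_0=(1-\alpha)Q+\alpha\delta_0$ is bounded.

\begin{theorem}[Sharp LDA Bound]\label{thm:lda}
Let $n\ge9$, $k\ge2$ and $\Delta=\alpha^2(1/\Lambda_n(2k)-1)$. Then
\[
m\Delta\le\LDA^{(m)}_{\le k}(P_0,Q)^2\le(1+\Delta)^m-1,
\qquad\text{and}\qquad\Delta=\Theta\big(\alpha^2\sqrt n\,\arsinh\sqrt{k/n}\big).
\]
So the advantage is bounded if and only if $m\alpha^2\sqrt n\arsinh\sqrt{k/n}$ is bounded.
\end{theorem}

\begin{proof}
Let $e_0=1,e_1,e_2,\dots$ be an orthonormal basis of $\mathcal P_k$ in $L^2(Q)$. By Lemma~\ref{lem:variational},
\[
\sum_{j\ge0}e_j(0)^2=\max_{0\ne f\in\mathcal P_k}\frac{f(0)^2}{\E_Qf^2}=\frac1{\Lambda_n(2k)}.
\]
For $j\ge1$ we have $\E_{P_0}e_j=\alpha e_j(0)$, so $\sum_{j\ge1}(\E_{P_0}e_j)^2=\Delta$. The polynomial $\sum_{i\le m}\sum_{j\ge1}e_j(0)e_j(X_i)$ gives the lower bound.

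The upper bound is the tensorization argument of \cite[Section~4]{JV26}. Expand a test in the orthonormal products $\prod_ie_{j_i}(X_i)$ and apply Cauchy--Schwarz. The squared $P_0^{\otimes m}$-means of the nonconstant products sum to $(1+\Delta)^m-1$.

Lemma~\ref{lem:christoffel} gives $1/\Lambda_n(2k)=\Theta(\sqrt n\arsinh\sqrt{k/n})$. Subtracting $1$ does not change the order, because
\[
\Lambda_n(2k)\le\Lambda_n(4)=1-\frac{(\E R_n^2)^2}{\E R_n^4}=1-\frac n{3(n+2)}\le\frac34.\qedhere
\]
\end{proof}

\section{Noise-Tolerant Algorithms}

We finish with the algorithmic side, in a model that combines the relative and additive perturbations of \cite{JV26}.

\begin{defn}[$(p,\eta)$-noisy samples]
Each sample is independently replaced by a fresh draw from $Q$ with probability $p<1$. An adversary then moves each resulting point $x$ to a point $\tilde x$ with $\|\tilde x-x\|\le\max\{\|x\|/20,\eta\}$.
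\end{defn}

Write $u(x)=x/\|x\|$, with $u(0)=0$, and put $\beta=\alpha(1-p)/22^{d+1}$. Both algorithms use three facts.
\begin{enumerate}
\item[(F1)] If $\|\tilde x-x\|\le\|x\|/20$, then $\|u(\tilde x)-u(x)\|\le0.1$. This follows from the triangle inequality.
\item[(F2)] For independent $x,x'\sim Q$, we have $\Pr[\|u(x)-u(x')\|\le1]\le e^{-n/8}$. This is the standard bound on the measure of a spherical cap.
\item[(F3)] In the \PLA{} case there is a set $E\subseteq S$, of mass at least $\beta$ after rerandomization, such that $u(E)$ has diameter at most $0.2$. Indeed, the unit sphere of $S$ has a $0.1$-net of size at most $21^d$. The cones over its cells, together with $\{0\}$, cover $S$.
\end{enumerate}

\subsection{Testing for a Close Pair}

\begin{tcolorbox}
\begin{center}\textbf{Close Pair Test}\end{center}
\textbf{Input:} samples $\tilde x_1,\dots,\tilde x_m$ and the parameter $\eta\ge0$.
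\begin{enumerate}
\item If $\|\tilde x_i\|\le21\eta$ for some $i$, output \PLA.
\item If $\|u(\tilde x_i)-u(\tilde x_j)\|\le0.4$ for some $i\ne j$, output \PLA.
\item Otherwise output \NULL.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}[Noise-Tolerant Test]\label{thm:algo}
Let $\delta\in(0,1)$ and $m=2\lceil\beta^{-1}\log(2/\delta)\rceil$. On $(p,\eta)$-noisy samples the test takes time $O(m^2n)$. Its error probability is at most $\delta$ in the \PLA{} case, and at most $m^2e^{-n/8}+50m\eta/\sqrt n$ in the \NULL{} case.
\end{theorem}

\begin{proof}
\emph{\PLA{} case.} With probability at least $1-\delta$, each half of the sample contains a point of $E$ before perturbation. If one of these two points has length at most $20\eta$, Step 1 accepts. Otherwise (F1) applies to both, and they meet the condition of Step 2.

\emph{\NULL{} case.} Since $w_n\le n^{-1/2}$, all points have length greater than $25\eta$, except with probability $50m\eta/\sqrt n$. In that event Step 1 does not accept, and (F1) applies to every point. By (F2), all perturbed directions are then more than $0.8$ apart, except with probability $m^2e^{-n/8}$.
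\end{proof}

Taking $\eta=0$ and $\delta=1/n$ proves the last part of Theorem~\ref{thm:intro}.

\subsection{A Statistical Query Algorithm}

A statistical query of tolerance $\zeta$ is a function $\R^n\to[-1,1]$, and the oracle returns its mean up to error $\zeta$. Here means are taken over the law of a $(p,0)$-noisy sample $\tilde x$, for an arbitrary fixed perturbation rule.

\begin{theorem}[SQ Algorithm]\label{thm:sq}
Suppose that $\beta\ge e^{-n/32}$. Then $O(\beta^{-6}\log(2/\delta))$ efficiently computable, nonadaptive queries of tolerance $\beta^3/20$ solve the testing problem with probability at least $1-\delta$. For $d=O(\log n)$, $\alpha=1/\mathrm{poly}(n)$ and fixed $p<1$, this is a polynomial time SQ algorithm.
\end{theorem}

\begin{proof}
Let $t=12.5\log(1/\beta)$ and $a\sim N(0,tI_n)$, and define
\[
Y(a)=\big(\E_{\tilde x}\cos\langle a,u(\tilde x)\rangle\big)^2+\big(\E_{\tilde x}\sin\langle a,u(\tilde x)\rangle\big)^2\in[0,1].
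\]
For an independent copy $\tilde x'$ of $\tilde x$, the Gaussian characteristic function gives
\[
\E_aY(a)=\E\exp\big(-t\|u(\tilde x)-u(\tilde x')\|^2/2\big).
\]
In the \PLA{} case, (F1) and (F3) show that this is at least $\beta^2e^{-0.08t}=\beta^3$. In the \NULL{} case, (F1) and (F2) show that it is at most $e^{-n/8}+e^{-0.32t}\le2\beta^4\le\beta^3/11$.

Two queries, with answers clipped to $[-1,1]$, determine $Y(a)$ up to error $\beta^3/5$. By Hoeffding's inequality, the average of $Y$ over $O(\beta^{-6}\log(2/\delta))$ independent choices of $a$ is within $\beta^3/10$ of $\E_aY(a)$ with probability at least $1-\delta$. Output \PLA{} if the estimated average exceeds $\beta^3/2$, and \NULL{} otherwise.
\end{proof}

\end{document}
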